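\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tb}{\textbf}
\newcommand{\ms}{\mathsf}
\newcommand{\St}{\mathcal{T}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\im}{\mathrm{im}}
\newcommand{\rd}{\mathsf{r}}
\newcommand{\tick}{\checkmark}
\newcommand{\may}[1]{\langle #1\rangle}
\newcommand{\arr}[1]{\,{-}#1{\rightarrow}\,}
\newcommand{\Arr}[1]{\,{=}#1{\Rightarrow}\,}

\begin{document}

\title{Strong Stubborn Sets with Ample Set Visibility Preserve the Nested
Failure Traces of \tb{AG} \tb{EF} Terminating Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A nested failure trace is a sequence of observations mixed with claims that
certain continuations have become impossible, where the continuations may
contain such claims in turn.
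Valmari proved that the basic strong stubborn set method preserves \tb{AG}
\tb{EF} termination.
This paper extends his theorem from one branching-time formula to a whole
logic, still without any condition against ignoring.
Transitions are assumed deterministic, and visible transitions, if there are
any, must obey the visibility condition of ample sets.
Then every nested failure trace is preserved, provided that states from which
termination is impossible are treated as chaotic.
On \tb{AG} \tb{EF} terminating models the proviso has no effect.
On finite models, nested failure trace equivalence is strictly finer than
contrasimilarity, and hence than tree failure and fair testing equivalence.
The result is optimal: a property of finite models that respects weak
bisimilarity is preserved by all such reductions if and only if it is
determined by these traces.
\end{abstract}

\section{Introduction}\label{S:intro}

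A stubborn set method explores a concurrent system by firing only some of the
enabled transitions in each state that it meets.
Which questions can be answered from the resulting reduced state space depends
on the conditions that the chosen sets satisfy.
The conditions D0, D1, and D2 of Section~\ref{S:background} define the basic
strong method, which was designed for finding terminal states.
Other uses typically call for a visibility condition, and also for a global
condition that stops the method from ignoring a transition forever.

A model is \emph{\tb{AG} \tb{EF} terminating} if termination remains possible
whatever has happened.
Valmari~\cite{Val15} proved that, with deterministic transitions, the basic
strong method preserves this property.
He also showed that on such models, safety and some progress properties can be
verified without the global condition.
His theorem is remarkable because it concerns a branching-time property, and
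the method does not preserve branching-time properties in general.
It raises the question of exactly which ones survive.

Partial answers are known.
Valmari and Vogler~\cite{VaV18} proved that a trace-preserving method
preserves the fair testing equivalence of~\cite{ReV07}.
Valmari~\cite{Val17} obtained the preservation of tree failures, also called
impossible futures~\cite{VoM01}, under further assumptions.
Liebke and Wolf~\cite{LiW19} treated particular patterns of CTL formulas.
At the other end, all of CTL$^*$ without the next-state operator is preserved
by the method of Gerth, Kuiper, Peled, and Penczek~\cite{GKPP99}.
However, it must fire either just one transition or all enabled transitions in
each state, which may be exponentially more expensive.

This paper answers the question for D0, D1, and D2 together with the usual
visibility condition C2 of ample sets~\cite{CGP99}.
Transitions are deterministic throughout, as in~\cite{Val15}, but different
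transitions may have the same label.

First, these conditions preserve a logic of \emph{nested failure traces}, in
which possibility and impossibility alternate to any depth
(Theorem~\ref{T:main}).
States that cannot reach a terminal state are treated as chaotic.
The model may be infinite, and nothing is assumed about ignoring.
Valmari's theorem is the case of one formula and no visible transitions, where
C2 is vacuous.
On finite models, the equivalence of the logic is strictly finer than
contrasimilarity~\cite{Gla93}, which is strictly finer than tree failure
equivalence.

Second, among the properties of finite models that respect weak bisimilarity,
nothing else is preserved (Theorem~\ref{T:exact}).
The proof shows that any two finite models with the same nested failure traces
are, up to weak bisimilarity, reductions of weakly bisimilar models.

The methods of~\cite{VaV18,Val17} use a visibility condition V that is more
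liberal than C2.
Our main theorem becomes false with V.
Even so, we show that V preserves contrasimilarity under an assumption on
invisible paths (Theorem~\ref{T:V}).

Section~\ref{S:example} illustrates the problem.
The logic is defined in Section~\ref{S:logic}, and stubborn sets are recalled
in Section~\ref{S:background}.
Preservation is proven in Section~\ref{S:new} and optimality in
Section~\ref{S:optimal}.
Section~\ref{S:discussion} discusses the use and the limits of the results.

\section{Motivating Examples}\label{S:example}

Consider $n$ independent customers.
Each chooses invisibly between two intermediate local states and then moves
invisibly to its final local state.
Always picking the transitions of the first unfinished customer obeys D0, D1,
D2, and C2, and yields $3n+1$ states.
Now take any state where every customer is in its initial or final local
state.
No set with exactly one enabled transition satisfies D2 there, because each
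enabled transition has a rival that disables it.
So the method of~\cite{GKPP99} constructs all $2^n$ such states.

The saving has a price.
Let one process perform a visible $a$ while another invisibly chooses a bit.
When both are done, either $b$ or $c$ is enabled, according to the bit.
The claim ``after $a$, both $b$ and $c$ may still be possible'' is true.
It becomes false if the reduction lets the bit be chosen first.

Compare this with the claim ``$a$ may occur after $c$ has become impossible''.
It too refers to two futures of one state, but it requires only one of them to
exist.
We will see that this is the dividing line.

The visibility condition matters here.
Let the first process choose between a visible $a$, after which it stops, and
an invisible $x$.
After $x$ it can perform a visible $c$ once, if the second process has not
moved.
The second process performs one invisible $u$ and stops.
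The sequence $ua$ witnesses our claim.
Use $\{a,x,c\}$ as the stubborn set of the initial state, and all transitions
elsewhere.
This obeys D0, D1, D2, and V, but not C2.
The claim is lost, because $a$ is now fired only in the initial state, where
$c$ is still possible.

\section{Nested Failure Traces}\label{S:logic}

Fix an alphabet $\Sigma$ that contains $\tick$ and does not contain $\tau$.
A \emph{model} $M$ has a set $S$ of states, an initial state $\hat s$, a set
$T$ of transitions, and \emph{edges} $s \arr{t} s'$.
For each $s$ and $t$ there is at most one such $s'$, and if there is one, then
$t$ is \emph{enabled} at $s$.
States without enabled transitions are \emph{terminal}.
A state is \emph{doomed} if no path leads from it to a terminal state.
So $M$ is \tb{AG} \tb{EF} terminating if and only if no doomed state is
reachable from $\hat s$.

Each transition has a label in $(\Sigma \setminus \{\tick\}) \cup \{\tau\}$.
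It is \emph{invisible} if the label is $\tau$, and otherwise \emph{visible}.
Each state has a set $F(s) \subseteq \Sigma$ of \emph{flags} such that the
following hold.
\begin{itemize}
\item[F1:] $\tick \in F(s)$ if and only if $s$ is terminal.
\item[F2:] If $s \arr{t} s'$ and $t$ is invisible, then $F(s) \subseteq
F(s')$.
\end{itemize}
An atomic proposition and its negation can be used as flags, if the
transitions that change its value are visible.
A model is \emph{finite} if $S$, $T$, and $\Sigma$ are finite.

A \emph{step} is either an edge, with the label of its transition, or a
\emph{flag step} from $s$ to $s$, labelled with an element of $F(s)$.
A \emph{run} is a finite sequence of consecutive steps.
Its \emph{trace} is its sequence of labels with each $\tau$ removed.
We write $s \Arr{w} s'$ if some run from $s$ to $s'$ has trace $w$.
For a set $X$ of states, $X/w$ is the set of those $s'$ for which $s \Arr{w}
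s'$ for some $s \in X$.

We define sets $\Phi_0 \subseteq \Phi_1 \subseteq \cdots$ of \emph{formulas}
together with their meaning.
Let $\Phi_0 = \emptyset$.
Given $\Phi_n$, introduce a new letter $\neg\psi$, called a \emph{test}, for
each $\psi \in \Phi_n$.
Let $M[n]$ be $M$ with $\neg\psi$ added as a flag to exactly those states
where $\psi$ is false.
The elements of $\Phi_{n+1}$ are the expressions $\may{K}$, where $K$ is any
set of finite words over $\Sigma$ and these tests.
The formula $\may{K}$ holds at $s$ if and only if some run of $M[n]$ from $s$
has its trace in $K$.
This does not depend on $n$, as long as the tests in $K$ are available.

If $\may{K}$ holds at the end of an invisible edge, then it holds at its
start.
Therefore the tests obey F2, and \emph{$M[n]$ is again a model}, over a larger
alphabet.
The traces of the models $M[n]$ are the \emph{nested failure traces} of $M$.
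They combine two known ideas: refusals in the middle of a trace~\cite{Phi87}
and nested impossible futures~\cite{VoM01}.

The second claim in Section~\ref{S:example} is
\[
\varphi_0 = \may{\,(\neg\may{\Sigma^* c})\,a\,}\,.
\]
The formula $\may{\Sigma^*\,\neg\may{\Sigma^*\tick}}$ says that \tb{AG}
\tb{EF} termination fails.
For flags $p$, $q$, and $r$, the CTL formula $\tb{AG}(p \rightarrow \tb{EF}(q
\wedge \tb{AG}\,\tb{EF}\,r))$ is the negation of
\[
\may{\Sigma^* p\,\neg\may{\Sigma^* q\,\neg\may{\Sigma^*\,\neg\may{\Sigma^*
r}}}}\,.
\]

Let $\Th(s)$ be the set of the formulas that hold at $s$, and let $\Th(X) =
\bigcup_{s \in X} \Th(s)$.
We write $A \equiv B$ if the initial states of the models $A$ and $B$ satisfy
the same formulas, that is, have the same nested failure traces.

We compare $\equiv$ to two established equivalences.
A relation between the states of two models is a \emph{weak
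bisimulation}~\cite{Mil89} if, for each related pair, every step from either
state is matched by a run from the other with the same trace, so that the end
states are related.
We write $A \approx B$ if a weak bisimulation relates the initial states.
A relation $R$ on the disjoint union of two models is a
\emph{contrasimulation}~\cite{Gla93,BiM21} if $(p,q) \in R$ and $p \Arr{w} p'$
imply $q \Arr{w} q'$ for some $q'$ with $(q',p') \in R$.
The models are \emph{contrasimilar} if a contrasimulation relates their
initial states in both orders.
Contrasimilarity is strictly finer than tree failure equivalence, which
implies fair testing equivalence~\cite{VoM01,ReV07}.
Initial stability is disregarded in all of these.

The next lemma adapts the usual Hennessy--Milner argument.
It matches one state with a \emph{set} of states, much as states are matched
with distributions in~\cite{EHZ10}.

\begin{lemma}\label{L:match}
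Let $X$ and $Y$ be sets of states of finite models $A$ and $B$ such that
$\Th(X) \subseteq \Th(Y)$.
For every $w \in \Sigma^*$ and $x \in X/w$ there is a nonempty $Y_x \subseteq
Y/w$ such that $\Th(Y_x) = \Th(x)$.
\end{lemma}
\begin{IEEEproof}
Let $Y_x = \{ y \in Y/w \mid \Th(y) \subseteq \Th(x) \}$.
For each state $z$ of $B$ with $\Th(z) \not\subseteq \Th(x)$, pick $\psi_z \in
\Th(z) \setminus \Th(x)$.
Let the word $\nu$ list the finitely many tests $\neg\psi_z$.

Let $\may{K} \in \Th(x)$.
Then $\may{w \nu K} \in \Th(X) \subseteq \Th(Y)$.
Take a witnessing run from $Y$, and let $y$ be a state at which it has
produced exactly $w\nu$.
Then $y \in Y/w$ and $\may{K} \in \Th(y)$.
By F2, every $\psi_z$ is false at $y$.
So $y$ is none of the states $z$, and $y \in Y_x$.
This proves $\Th(Y_x) = \Th(x)$.
The choice $K = \{\varepsilon\}$ shows that $Y_x \neq \emptyset$.
\end{IEEEproof}

\begin{theorem}\label{T:position}
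If $A \approx B$, then $A \equiv B$.
If $A$ and $B$ are finite and $A \equiv B$, then they are contrasimilar.
There are finite, \tb{AG} \tb{EF} terminating, contrasimilar models with $A
\not\equiv B$.
\end{theorem}
\begin{IEEEproof}
If the states related by a weak bisimulation agree on $\Phi_n$, then it is
also a weak bisimulation between $A[n]$ and $B[n]$, so they agree on
$\Phi_{n+1}$.
This yields the first claim by induction.
By Lemma~\ref{L:match}, $\{(p,q) \mid \Th(p) \subseteq \Th(q)\}$ is a
contrasimulation, which yields the second.

For the third, let $0$ be a terminal state, and let there be no other flag
than its $\tick$.
Let $P$ and $Q$ both have edges labelled $\tau$, $a$, and $c$ to $0$.
Let $Q$ also have a $\tau$-edge to $Q'$, which has edges labelled $\tau$ and
$a$ to $0$.
The states $P$ and $Q$ have the same traces, and each of these can lead from
both to $0$.
Hence $(P,Q)$, $(Q,P)$, and the pairs $(0,z)$ for all states $z$ make up a
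contrasimulation.
However, $\varphi_0$ holds at $Q$ and not at $P$.
\end{IEEEproof}

Without a condition against ignoring, a reduction may hide what happens among
the doomed states.
We handle this in the way that CSP handles divergence~\cite{Ros10}.
The \emph{chaotic closure} $M^\circ$ is $M$ with the flag set of every doomed
state replaced by $\Sigma \setminus \{\tick\}$.
It satisfies F2, because the successors of a doomed state are doomed.
If $M$ is \tb{AG} \tb{EF} terminating, then the closure changes no reachable
state.

\section{Background on Stubborn Sets}\label{S:background}

Let a set $\St(s) \subseteq T$ be given for each state $s$.
The \emph{r-states} and \emph{r-edges} are those found from $\hat s$ by
firing, at each found state $s$, the enabled members of $\St(s)$.
With their labels and flags, they form the \emph{reduction} $M_\rd$.
Its paths and runs are called \emph{r-paths} and \emph{r-runs}.
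A state $s$ is \emph{fully expanded} if $\St(s)$ contains every transition
that is enabled at $s$.

The following conditions concern every state $s$.
In D1 and D2, $t$ ranges over $\St(s)$ and $\sigma$ over the finite sequences
of transitions outside $\St(s)$.
\begin{itemize}
\item[D0:] Some member of $\St(s)$ is enabled at $s$, unless $s$ is terminal.
\item[D1:] $s \arr{\sigma t} s'$ implies $s \arr{t \sigma} s'$.
\item[D2:] If $t$ is enabled at $s$ and $s \arr{\sigma} s'$, then $t$ is
enabled at $s'$.
\item[C2:] If some visible member of $\St(s)$ is enabled at $s$, then $s$ is
fully expanded.
\item[V:] If some visible member of $\St(s)$ is enabled at $s$, then every
visible transition is in $\St(s)$.
\end{itemize}
Under D0, an r-state is terminal in $M_\rd$ if and only if it is terminal in
$M$.
So $M_\rd$ is a model.
We use the following classical result; see~\cite[Theorem~1]{Val15}.

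\begin{theorem}[old]\label{T:old}
Assume D0, D1, and D2.
If a terminal state is reachable from an r-state, then it is reachable from it
along an r-path.
\end{theorem}

The next lemma is essentially~\cite[Lemma~2]{Val15} with flags added.
The importance of keeping track of the intermediate states was stressed
in~\cite{NVW21}.

\begin{lemma}\label{L:shift}
Assume D1 and D2.
Let $\pi$ be a run from $s$ to $d$ that uses no member of $\St(s)$.
Let $t \in \St(s)$ be invisible and enabled at $s$ or at $d$.
Then there are edges $s \arr{t} s'$ and $d \arr{t} d'$, and a run from $s'$ to
$d'$ with the same length and trace as $\pi$.
\end{lemma}
\begin{IEEEproof}
Let the edges of $\pi$ be $s = s_0 \arr{t_1} \cdots \arr{t_n} s_n = d$.
By D1, $t$ is enabled at $s$ in both cases.
By D2, there are edges $s_i \arr{t} s'_i$ for $0 \leq i \leq n$.
By D1, $s \arr{t t_1 \cdots t_i} s'_i$.
By determinism, each of these paths extends the previous one, so $s'_{i-1}
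\arr{t_i} s'_i$.
By F2, the flag steps of $\pi$ at $s_i$ can be taken at $s'_i$.
\end{IEEEproof}

\section{Stubborn Sets and Nested Failure Traces}\label{S:new}

The plan is to preserve traces in the presence of arbitrary flags, and then to
apply that result to $M[0]$, $M[1]$, and so on.
The stubborn sets need not know about the tests, because the tests obey F2
automatically.
The two main cases in the next proof follow the standard stubborn set argument
for traces, as in~\cite{VaV18}.

Call an r-state \emph{good} if it has the same traces in $M$ and $M_\rd$.

\begin{lemma}\label{L:trace}
Assume D1, D2, and C2.
If from every r-state some r-path leads to a good or fully expanded state,
then every r-state is good.
\end{lemma}
\begin{IEEEproof}
Let $h(s)$ be the length of a shortest such r-path from $s$.
Every r-run is a run.
Conversely, let $\pi$ be a run from an r-state $s$, and let $|\pi|$ be its
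number of steps.
We find an r-run from $s$ with the same trace by lexicographic induction on
$(|\pi|, h(s))$.

There is nothing to prove if $\pi$ is empty or $s$ is good.
If $\pi$ starts with a flag step or an r-edge, we keep that step and apply the
induction hypothesis to the rest.
Otherwise $\pi$ starts with an enabled transition outside $\St(s)$.
Then $s$ is not fully expanded, so $h(s) > 0$.
By C2, the enabled members of $\St(s)$ are invisible.

Assume that $\pi$ uses a member of $\St(s)$.
Write $\pi = \pi_1 t \pi_2$, where $t$ is the first one.
By D1, $t$ is enabled at $s$, and so it is invisible.
Lemma~\ref{L:shift} applied to $\pi_1$ gives an r-edge $s \arr{t} s'$ and a
run $\pi'_1$ from $s'$ to the start of $\pi_2$.
The run $\pi'_1 \pi_2$ has the trace of $\pi$ and is shorter, so the induction
hypothesis applies to it.

Assume that $\pi$ uses no member of $\St(s)$.
Choose an r-edge $s \arr{t} s'$ with $h(s') = h(s) - 1$.
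It is invisible.
Lemma~\ref{L:shift} gives a run from $s'$ with the length and trace of $\pi$,
and again the induction hypothesis applies.
\end{IEEEproof}

\begin{theorem}\label{T:main}
Let $M$ be any model, and assume D0, D1, D2, and C2.
\begin{itemize}
\item Every r-state satisfies the same formulas in $M^\circ$ and in
$(M_\rd)^\circ$.
In particular, $M^\circ \equiv (M_\rd)^\circ$.
\item $M$ is \tb{AG} \tb{EF} terminating if and only if $M_\rd$ is.
\item If they are, then every r-state satisfies the same formulas in $M$ and
in $M_\rd$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $N = M^\circ$.
By Theorem~\ref{T:old}, an r-state is doomed in $M$ if and only if it is
doomed in $M_\rd$.
Thus $(M_\rd)^\circ = N_\rd$.
We prove by induction on $n$ that
\begin{itemize}
\item[(i)] each r-state satisfies the same members of $\Phi_n$ in $N$ and
$N_\rd$, and
\item[(ii)] all doomed states of $N$ satisfy the same members of $\Phi_n$.
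\end{itemize}
Both are vacuous for $n = 0$.
Assume them for $n$.

By (ii), all doomed states of $N[n]$ have the same flag set $G$.
It contains every label of a visible transition.
No run leaves the doomed states, so the set of traces of each doomed state is
$G^*$.
This proves (ii) for $n+1$.
These traces can be produced with flag steps alone, so the doomed r-states of
$N[n]$ are good.

By Theorem~\ref{T:old}, every other r-state has an r-path to a terminal state,
and terminal states are fully expanded.
The conditions D1, D2, and C2 do not mention flags, so they hold in $N[n]$.
By Lemma~\ref{L:trace}, each r-state has the same traces in $N[n]$ and
$(N[n])_\rd$.
By (i), $(N[n])_\rd = N_\rd[n]$.
This proves (i) for $n+1$, and thus the first claim.

In any model, $\may{\Sigma^*\,\neg\may{\Sigma^*\tick}}$ holds at $\hat s$ if
and only if a doomed state is reachable.
The closure changes no edges, so the second claim follows from the first.
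So does the third, because there the closure changes no reachable state.
\end{IEEEproof}

With all transitions invisible, the second claim is Theorem~3 of~\cite{Val15}.

The argument also tells something new about tools that do use a condition
against ignoring.
The assumption of the next theorem holds, for instance, if $M_\rd$ is finite
and each of its cycles has a fully expanded state, as in the linear-time
method of~\cite{CGP99}.

\begin{theorem}\label{T:cycle}
Assume D0, D1, D2, and C2, and that every r-state has an r-path to a fully
expanded state.
Then every r-state satisfies the same formulas in $M$ and $M_\rd$, whether or
not $M$ is \tb{AG} \tb{EF} terminating.
\end{theorem}
\begin{IEEEproof}
If the claim holds for $\Phi_n$, then $(M[n])_\rd = M_\rd[n]$.
Lemma~\ref{L:trace} applied to $M[n]$ then gives the claim for $\Phi_{n+1}$.
\end{IEEEproof}

The last example of Section~\ref{S:example} shows that V cannot replace C2 in
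either theorem.
With V we still obtain more than tree failures.
Contrasimilarity has earlier been used by Bell~\cite{Bel13} for a related
purpose, the justification of parallelizing program transformations.

\begin{theorem}\label{T:V}
Assume D0, D1, D2, and V, and that invisible edges add no flags other than
$\tick$.
If every r-state has a path of invisible r-edges to a fully expanded state,
then $M$ and $M_\rd$ are contrasimilar.
\end{theorem}
\begin{IEEEproof}
We claim that for each run $\pi$ from an r-state $s$ to a state $d$, there is
an r-run with the same trace from $s$ to some $r$ with $d \Arr{\varepsilon}
r$.
Let $h(s)$ be the length of a shortest path of the assumed kind, and use
induction on $(|\pi|, h(s))$.
If $\pi$ is empty, take $r = s$.
A leading flag step or r-edge is kept, and the hypothesis is applied to the
rest.
Otherwise $h(s) > 0$.

If $\pi$ uses no member of $\St(s)$, apply Lemma~\ref{L:shift} with an
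invisible r-edge that decreases $h$.
The new run ends at some $d'$ with $d \Arr{\varepsilon} d'$, so the hypothesis
yields the claim.
Otherwise let $\pi = \pi_1 t \pi_2$, where $t$ is the first member of
$\St(s)$.
It is enabled at $s$ by D1.
If it is invisible, Lemma~\ref{L:shift} moves it to the front.
If it is visible, then by V the edges of $\pi_1$ are invisible.
The states of $\pi_1$ are not terminal, so they all have the flags of $s$.
We take the flag steps of $\pi_1$ at $s$, then $t$, then the transitions of
$\pi_1$ as D1 permits, and then $\pi_2$.
In both cases the trace and the end state are unchanged, and the part after
$t$ is shorter than $\pi$.
The claim follows.

Write $s_\rd$ for the copy of the r-state $s$ in $M_\rd$.
Let $R$ consist of the pairs $(s, s_\rd)$, and the pairs $(r_\rd, d)$ such
that $d \Arr{\varepsilon} r$ in $M$.
The claim is the contrasimulation condition for the former pairs.
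For the latter, $r_\rd \Arr{w} z_\rd$ implies $d \Arr{w} z$, and $(z, z_\rd)
\in R$.
Finally, $R$ relates $\hat s$ and $\hat s_\rd$ in both orders.
\end{IEEEproof}

\section{Optimality on Finite Models}\label{S:optimal}

In this section all models are finite and have the same alphabet.
From a model $A$ we build a model $\tilde A$ that can postpone the choices of
$A$.
A state of $\tilde A$ stands for several states of $A$ at once, and some
undecided bits determine which one is real.
A reduction that decides the bits immediately gets $A$ back, up to $\approx$.
The full model, on the other hand, depends up to $\approx$ only on the nested
failure traces of $A$.

Let $k$ be the number of states of $A$.
For $x \in \{0,1,*\}^k$, position $i$ is \emph{open} if $x_i = *$.
Let $[x] \subseteq \{0,1\}^k$ be the set of the vectors that agree with $x$ in
the other positions.
A function $f$ from $[x]$ to the states of $A$ is \emph{read-once} if it is
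computed by a binary decision tree whose inner nodes query open positions,
with no position occurring twice in the whole tree.
Different leaves may have the same value.
Every leaf of such a tree is reached by some vector.
Fixing an open position replaces at most one inner node by one of its two
subtrees, so the restricted function is read-once too.

For $\alpha \in (\Sigma \setminus \{\tick\}) \cup \{\tau\}$, an
\emph{$\alpha$-move} is a pair $(q,q')$ such that $A$ has a step labelled
$\alpha$ from $q$ to $q'$, or $\alpha = \tau$ and $q = q'$.

The states of $\tilde A$ are the pairs $(x,f)$ with $f$ read-once on $[x]$,
and the terminal states of $A$.
The pairs have no flags.
The terminal states keep their flags and have no outgoing edges.
The initial state is the pair whose $x$ is $0^k$ and whose only value is the
initial state of $A$.
The transitions act on $(x,f)$ as follows.
\begin{itemize}
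\item
$\ms{fix}_{i,b}$, where $b \in \{0,1\}$, is enabled if $i$ is open.
It sets $x_i$ to $b$ and restricts $f$.
\item
$\ms{open}_i$ is enabled if $i$ is not open.
It sets $x_i$ to $*$ and extends $f$ so that it does not depend on position
$i$.
\item
$\ms{go}_{\alpha,g}$ exists for each function $g$ from $\{0,1\}^k$ to the
$\alpha$-moves.
It is enabled if $g(y) = (f(y), f'(y))$ for all $y \in [x]$, for some
read-once $f'$.
It leads to $(x,f')$.
\item
$\ms{halt}$ is enabled if no position is open and the only value $q$ of $f$ is
terminal in $A$.
It leads to $q$.
\end{itemize}
The label of $\ms{go}_{\alpha,g}$ is $\alpha$, and the other transitions are
invisible.
All are deterministic.
Each pair enables $\ms{fix}_{1,0}$ or $\ms{open}_1$, so F1 holds.
F2 holds because only flagless states have outgoing edges.
So $\tilde A$ is a finite model.

Let $\im(x,f)$ be the image of $f$, and let $\im(q) = \{q\}$ for terminal $q$.
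If $x$ has open positions and $i$ is the least of them, let $\St(x,f) =
\{\ms{fix}_{i,0}, \ms{fix}_{i,1}\}$.
In all other states the stubborn set contains every transition.

We will use two facts about a state $m$ of $\tilde A$.

\emph{Backward fact.}
If $m$ has a step labelled $\beta$ to $m'$ and $q' \in \im(m')$, then either
some $q \in \im(m)$ has a step labelled $\beta$ to $q'$, or $\beta = \tau$ and
$q' \in \im(m)$.
This is immediate from the definitions.

\emph{Forward fact.}
If $q \in \im(m)$, then invisible edges lead from $m$ to a state with image
$\{q\}$.
If, moreover, $q$ has a step to $q'$, then a run with the trace of that step
leads from $m$ to a state with image $\{q'\}$.
These are r-runs if $m$ is an r-state.
Indeed, a terminal $m$ is $q$ itself and has the same flag steps.
For $m = (x,f)$, choose $y \in [x]$ with $f(y) = q$, and fix the open
positions to their values in $y$, in increasing order.
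Then imitate the step by a $\ms{go}$ transition with constant $g$ or, if its
label is $\tick$, by $\ms{halt}$ and a flag step.

\begin{lemma}\label{L:reduct}
The above stubborn sets satisfy D0, D1, D2, and C2, and $\tilde A_\rd \approx
A$.
\end{lemma}
\begin{IEEEproof}
Only the sets $\{\ms{fix}_{i,0}, \ms{fix}_{i,1}\}$ need checking.
D0 and C2 are clear.
Position $i$ stays open along any path of outside transitions, because
$\ms{halt}$ is disabled while it is open.
This gives D2.

For D1, take any pair where $i$ is open, and an outside transition $u$ that is
enabled there.
It is a $\ms{go}$ transition, or it fixes or opens some position $j \neq i$.
It remains enabled after $\ms{fix}_{i,b}$.
In the case of $\ms{go}$, this is because restrictions of read-once functions
are read-once.
Furthermore, restriction in position $i$ commutes with pointwise updates, and
with restriction and extension in position $j$.
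So both orders of $u$ and $\ms{fix}_{i,b}$ lead to the same state.
Repeated swapping gives D1.

Every r-state has a singleton image, because $\ms{fix}$, $\ms{open}$, and
$\ms{halt}$ do not enlarge the image, and the reduction fires $\ms{go}$ only
when $[x]$ is a singleton.
By the two facts, the pairs $(m,q)$ such that $m$ is an r-state and $\im(m) =
\{q\}$ form a weak bisimulation.
\end{IEEEproof}

\begin{lemma}\label{L:theory}
$\Th(m) = \Th(\im(m))$ for every state $m$ of $\tilde A$.
\end{lemma}
\begin{IEEEproof}
Assume this for the formulas in $\Phi_n$.
Then a test is a flag of a state of $\tilde A[n]$ if and only if it is a flag
of every member of its image in $A[n]$.
Hence the backward fact also holds for test steps.
Following any run of $\tilde A[n]$ from $m$ backwards, starting at any member
of its last image, gives a run of $A[n]$ with the same trace from a member of
$\im(m)$.

Conversely, take a run of $A[n]$ from $q \in \im(m)$.
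By the forward fact it can be imitated from $m$, so that each of its states
$q'$ is represented by a state with image $\{q'\}$.
The test steps at $q'$ are available at that state.
So the traces of $m$ in $\tilde A[n]$ are exactly those of the members of
$\im(m)$ in $A[n]$.
This gives the claim for $\Phi_{n+1}$.
\end{IEEEproof}

The next lemma is the reason for using read-once functions.
They can be pruned to any nonempty part of their image, and the positions that
this releases can be used again.
So $k$ bits suffice for postponing choices along arbitrarily long runs.

\begin{lemma}\label{L:subset}
Let $w$ be $\varepsilon$ or a letter of $\Sigma \setminus \{\tick\}$, let $m$
be a state of $\tilde A$, and let $\emptyset \neq U \subseteq \im(m)/w$.
Then $m \Arr{w} m'$ for some $m'$ with $\im(m') = U$.
\end{lemma}
\begin{IEEEproof}
If $m$ is terminal, then $U = \{m\}$, and $m' = m$ will do.
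So let $m = (x,f)$.
For each $u \in U$, choose $p(u) \in \im(m)$ and a run with trace $w$ from
$p(u)$ to $u$.
Pad these runs with $\tau$-moves of the form $(q,q)$, so that they become
sequences $\rho_u$ of moves with a common label sequence $\alpha_1 \cdots
\alpha_l$.

First we prune.
Take a read-once tree for $f$, and mark one leaf for each value in $p(U)$.
While an unmarked leaf exists, fix the position of its parent so as to select
its sibling subtree.
That position occurs nowhere else, so this removes no other leaf.
In the end the tree has exactly one leaf for each member of $p(U)$.
Then open every position that is not open.
The same tree computes the current function on $\{0,1\}^k$, and only invisible
transitions have been fired.

Next we split.
Replace the leaf with value $q$ by a binary tree with one leaf for each $u \in
U$ such that $p(u) = q$.
The whole tree has $|U| - 1 < k$ inner nodes, so the new ones can be given
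distinct unused positions.
With the elements of $U$ as its leaf values, it computes a surjection $\lambda
\colon \{0,1\}^k \to U$.
The current function is $p \circ \lambda$.

Finally we move.
Let $g_j(y)$ be the $j$th move of $\rho_{\lambda(y)}$, and fire
$\ms{go}_{\alpha_1,g_1}$, \ldots, $\ms{go}_{\alpha_l,g_l}$.
Each function on the way is computed by the tree of $\lambda$ with other leaf
values.
So it is read-once, and the transitions are enabled in turn.
The last function is $\lambda$, whose image is $U$.
\end{IEEEproof}

\begin{theorem}\label{T:lift}
If $A$ and $B$ are finite and $A \equiv B$, then $\tilde A \approx \tilde B$.
\end{theorem}
\begin{IEEEproof}
Relate a state $m$ of $\tilde A$ to a state $z$ of $\tilde B$ if $\Th(m) =
\Th(z)$.
By Lemma~\ref{L:theory}, the initial states are related.
By symmetry, it suffices to match a step from $m$ to $m'$.

Assume that its trace $w$ is not $\tick$.
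By the backward fact, $\im(m') \subseteq \im(m)/w$.
By Lemma~\ref{L:theory}, $\Th(\im(m)) = \Th(\im(z))$.
So for each $q \in \im(m')$, Lemma~\ref{L:match} gives a nonempty $Y_q
\subseteq \im(z)/w$ with $\Th(Y_q) = \Th(q)$.
Let $U$ be the union of these sets.
By Lemma~\ref{L:subset}, $z \Arr{w} z'$ for some $z'$ with $\im(z') = U$.
Then $\Th(z') = \Th(U) = \Th(\im(m')) = \Th(m')$.

Assume that the trace is $\tick$.
Then $m' = m$ is terminal.
Consider the word that consists of $\tick$, the other flags of $m$, and the
tests $\neg\may{a}$ for $a \in \Sigma \setminus F(m)$.
It is a nested failure trace of $m$, and hence of $z$.
So $z \Arr{\tick} z'$ for a terminal $z'$ with $F(z') = F(m)$.
Terminal states with the same flags satisfy the same formulas, so $m'$ and
$z'$ are related.
\end{IEEEproof}

A property $\Pi$ of finite models is \emph{observational} if $A \approx B$
implies $\Pi(A) \Leftrightarrow \Pi(B)$.
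It is \emph{preserved} if $\Pi(M) \Leftrightarrow \Pi(M_\rd)$ for every finite
$M$ and all stubborn sets that satisfy D0, D1, D2, and C2.

\begin{theorem}\label{T:exact}
An observational property $\Pi$ of finite models is preserved if and only if
$\Pi(A) \Leftrightarrow \Pi(B)$ whenever $A^\circ \equiv B^\circ$.
The same holds within the class of finite \tb{AG} \tb{EF} terminating models,
where the closures can be omitted.
\end{theorem}
\begin{IEEEproof}
The ``if'' part is Theorem~\ref{T:main}.
For the converse, let $\Pi$ be observational and preserved.
If $A \equiv B$, then by Lemma~\ref{L:reduct} and Theorem~\ref{T:lift}, $\Pi$
has the same value on all of
\[
A,\quad \tilde A_\rd,\quad \tilde A,\quad \tilde B,\quad \tilde B_\rd,\quad
B\,.
\]
If $A$ is \tb{AG} \tb{EF} terminating, then so are all six, by
Theorems~\ref{T:position} and~\ref{T:main}.
This settles the restricted class.
In the general case, $A^\circ \equiv B^\circ$ now gives $\Pi(A^\circ)
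\Leftrightarrow \Pi(B^\circ)$.
It remains to prove $\Pi(A) \Leftrightarrow \Pi(A^\circ)$ for every $A$.

We define a model $A^+$ with two new invisible transitions $u$ and $v$.
Each edge $s \arr{t} d$ where $d$ is doomed and $s$ is not is replaced by $s
\arr{t} e \arr{u} d$, with a new state $e$ of its own.
The state $e$ has the flags of $s$ if $t$ is invisible, and otherwise none.
If $\hat s$ is doomed, we add a flagless initial state $e$ with $e \arr{u}
\hat s$.
Finally, we add a $v$-loop to every doomed state, including the new ones.
F1 and F2 hold.
The flags of each new state are among those of its $u$-successor.
So relating each new state to that successor, and each old state to itself,
shows $A^+ \approx A$.

Use $\{v\}$ as the stubborn set of the doomed states of $A^+$, and all
transitions elsewhere.
D0, D1, D2, and C2 hold, because $v$ is an invisible loop at every state that
is reachable from a doomed state.
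No doomed state of $A$ is an r-state.
The models $A$ and $A^\circ$ differ only in the flags of those states, so
$A^+$ and $(A^\circ)^+$ have the same reduction.
Hence $\Pi$ agrees on $A$, $A^+$, this reduction, $(A^\circ)^+$, and
$A^\circ$.
\end{IEEEproof}

\section{Discussion}\label{S:discussion}

Theorem~\ref{T:main} fits the way of working proposed in~\cite{Val15}.
A tool constructs the reduced state space in any order, using only local
conditions, and then checks \tb{AG} \tb{EF} termination on it.
If the check fails, the full model has the same defect.
If it succeeds, the same reduced state space answers every formula over the
chosen labels and flags, however deeply nested.
If the sets $K$ are given by finite automata, the formulas can be evaluated
innermost first, each by one backward search in the product of its automaton
and the reduced state space.

Theorem~\ref{T:exact} shows that, under these conditions, no further
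observational property of finite models is left to be found.
It does not cover properties that distinguish weakly bisimilar models, such as
the existence of an infinite execution.
It also concerns the abstract conditions, so a particular algorithm that
produces only some of the permitted sets may preserve more.
The model $\tilde A$ is very large, but it is only needed in the proof.

We have not determined exactly what is preserved with V in place of C2.
Under the assumptions of Theorem~\ref{T:V}, everything determined by
contrasimilarity is preserved, while Section~\ref{S:example} shows that some
nested failure traces are not.

\end{document}
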